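# Risk of Collision and Detachment in Platoons Without Communication: The Sharp Time-Delay-Induced Limit of Linear Nearest-Neighbor Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, asymptotically in the number $n$ of vehicles, the least value-at-risk of collision and detachment for the worst pair in a platoon without communication. The vehicles are double integrators driven by independent white noises of magnitude $g$. Each measures only its two adjacent gaps and reacts with delay $\tau$. We optimize over all linear time-invariant controllers, which may have any order, differ between vehicles and between front and rear, and depend on $n$. The least achievable worst-gap variance is $\big(\tfrac{3}{2\pi^2}+o(1)\big)g^2\tau^3\ln^2 n$. Identical symmetric controllers attain this value, so heterogeneity and asymmetry gain nothing to leading order. The spacing needed for finite pairwise risk therefore has a sharp threshold proportional to $\ln n$, whereas the static consensus law on a path needs order at least $\sqrt n$. One lead filter per gap already gives the variance bound $O(g^2\tau^3\ln^2 n)$, even when the gaps have unequal, unknown constant delays bounded by $\tau$.

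## I. Introduction

A vehicle in a platoon must stay far enough from its neighbors to avoid a collision and close enough to keep track of them. Random forces make both events possible, and time-delay prevents the designer from suppressing them by high gain.

Somarakis, Ghaedsharaf and Motee [1] measured these two dangers by value-at-risk. For a static second-order consensus law on an undirected graph, they showed that no gap variance can fall below about $8.1\,g^2\tau^3$. The best topology is the complete graph, which they regard as impractical. At the other extreme lies the path graph, which needs only a front and a rear range sensor. There they observed that risk accumulates in the middle of the platoon.

This leaves a basic question. How much of the risk on the path graph is forced by noise and delay, and how much comes from the chosen control law? We answer it for long platoons and the whole class of linear time-invariant (LTI) controllers.

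*Related Literature:* Later work on cascading collisions [2] and entropic risk [3] keeps the control law of [1]. For static, spatially invariant, local relative feedback with bounded gains, the gap variance on a ring grows linearly in $n$ [4]. One additional state per site does not improve the scaling of global coherence in the spatially invariant setting [5]. Jensen and Bamieh [6] note that such structured design problems are generally non-convex, and ask whether controllers of larger order can overcome limitations of this kind.

Integral constraints of Bode type give lower bounds on peak gains in vehicle strings [7], [8]. Finite propagation speed gives impossibility results for homogeneous controllers under worst-case disturbances [9]. On the other hand, mistuning [10], asymmetry [11] and heterogeneous time scales [12] improve other scaling laws. A limit that is meant to be fundamental must therefore allow all three.

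Our proofs borrow several ideas. Nearly frequency-independent damping per cycle forces logarithmic dispersion, and it can be produced by a spread of relaxation times. Both facts are classical in seismology [13], [14]. We also use the rank structure of inverses of tridiagonal matrices [15], the wave transfer function of [16], and finite propagation speed in the spirit of [9].

*Our Contributions:* Let $\sigma_i^2$ be the steady-state variance of the $i$-th gap. In Section V we prove that, over all LTI controllers that use only the two adjacent gaps with delay $\tau$,

$$
\inf\ \max_i\sigma_i^2=\Big(\frac{3}{2\pi^2}+o(1)\Big)\,g^2\tau^3\ln^2 n\qquad(n\to\infty).\tag{1}
$$

The main part is the lower bound. It assumes no symmetry, no spatial invariance, and no bound on gain or order. It rests on a trade-off between damping and propagation speed that holds link by link in an arbitrary heterogeneous platoon. Section VI converts (1) into sharp thresholds for the risk measures of [1]. Section VII shows that the law of [1] has worst-gap variance at least $\frac{2}{\pi^2}g^2\tau^3(n-1)$ on every weighted path, and that one filter per gap reduces this to the optimal order. The proofs are in the appendices.

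## II. Preliminaries

We write $\ell=\ln n$ and $\mathrm i=\sqrt{-1}$. The letter $C$ denotes positive absolute constants. Terms $o(\cdot)$ and $O(\cdot)$ involving $n$ refer to $n\to\infty$ and are uniform in the controller, the vehicle index and the frequency.

*Hardy Spaces:* Let $\mathcal H^2$ be the space of Laplace transforms of real functions in $L^2(0,\infty)$. Its norm is given by $\|f\|^2=\frac1\pi\int_0^\infty|f(\mathrm i\omega)|^2d\omega$. For real $s>0$, define the Poisson average

$$
P_s[\varphi]=\frac2\pi\int_0^\infty\frac{s\,\varphi(\omega)}{s^2+\omega^2}\,d\omega .
$$

If $f\in\mathcal H^2$ is not identically zero, then $\ln|f(\mathrm i\omega)|$ is integrable against this kernel, and [17, Ch. II]

$$
\ln|f(s)|\le P_s\big[\ln|f(\mathrm i\omega)|\big].\tag{2}
$$

We also use Jensen's inequality $\exp P_s[\ln\varphi]\le P_s[\varphi]$ and the identities

$$
P_s\big[\ln|\mathrm i\omega+x|\big]=\ln(s+x)\quad(x\ge0),\qquad \int_0^\infty P_s[\omega\varphi]\,\frac{ds}{s}=\int_0^\infty\varphi\,d\omega\quad(\varphi\ge 0).\tag{3}
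$$

## III. Problem Formulation

As in [1], vehicles $i=1,\dots,n$ obey

$$
dx^{(i)}_t=v^{(i)}_t\,dt,\qquad dv^{(i)}_t=u^{(i)}_t\,dt+g\,d\xi^{(i)}_t ,
$$

where the $\xi^{(i)}$ are independent standard Brownian motions and $g\ne0$. The target spacing is $d>0$, and the gap errors are $e_i=x^{(i+1)}-x^{(i)}-d$ for $i\le n-1$. In the Laplace domain, the control inputs are

$$
\hat u^{(i)}=e^{-\tau s}\big(F_i(s)\,\hat e_i-B_i(s)\,\hat e_{i-1}\big),\qquad F_n=B_1=0,\quad \tau>0.\tag{4}
$$

**Assumption 1.** On some right half-plane, all $F_i$ and $B_i$ are holomorphic, real for real $s$, and bounded by a multiple of $|s|^2$.

This permits feedback of relative position, velocity and acceleration. The compensators may be unstable or infinite-dimensional, and they may include linear actuator dynamics and further delays. Messages and absolute measurements are excluded. The law of [1] on a path with weights $k_i$ is the case $F_i=B_{i+1}=k_i(s+\beta)$.

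The *problem* is to minimize the risk of the worst pair over all controllers (4).

## IV. Solution Statistics and Structure

Let $N(s)$ be the tridiagonal matrix with $N_{i,i+1}=-F_i$, $N_{i,i-1}=-B_i$ and zero row sums. Put

$$
G(s)=\big(s^2I+e^{-\tau s}N(s)\big)^{-1},\qquad H_{ij}=G_{i+1,j}-G_{ij}.
$$

Thus $H_{ij}$ is the transfer function from the force on vehicle $j$ to $e_i$.

**Definition 1.** A controller satisfying Assumption 1 is *admissible* if every $H_{ij}$ belongs to $\mathcal H^2$.

For a platoon that starts in formation, this says exactly that all gap variances stay bounded in time. The $i$-th gap then converges in distribution to

$$
\bar y_i\sim\mathcal N(d,\sigma_i^2),\qquad \sigma_i^2=g^2\sum_{j=1}^n\|H_{ij}\|^2 .
$$

Replacing $F_i(s)$ by $\tau^2F_i(s/\tau)$, and likewise $B_i$, turns the delay into $1$ and divides $\sigma_i^2$ by $\tau^3$. **In the lemmas and in all proofs we take $\tau=g=1$.**

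**Lemma 1.** *Every admissible controller has the following properties.*

1. *For each $i$, $\sum_jH_{ij}=0$ and $H_{ii}\not\equiv0$.*
2. *For $j\le i$, $e^{(i-j)s}H_{ij}\in\mathcal H^2$.*
3. *For each $m$ and almost every $\omega$, the block $\big(H_{ij}(\mathrm i\omega)\big)_{i\ge m,\ j\le m}$ has rank at most one.*
4. *For $1\le k<n$, the impulse response of $\Phi_k=\sum_i\sum_{j>k}H_{ij}$ equals $t$ for $0\le t<\min\{k,n-k\}$.*

The last property has a simple meaning. If all vehicles ahead of gap $k$ receive a unit velocity kick, the platoon lengthens at unit rate until the effect reaches one of its ends.

## V. Fundamental Limits and Trade-Offs

For $i\le n-1$ define

$$
E_i(\omega)=\sum_{j\le i}|H_{ij}(\mathrm i\omega)|^2,\qquad r_i(\omega)=\frac{|H_{ii}(\mathrm i\omega)|^2}{E_i(\omega)}\in(0,1].
$$

The number $r_i$ acts as a local attenuation. For real $s>0$ put

$$
T_i(s)=1+\frac{P_s[r_i]}{2s}=1+\frac1\pi\int_0^\infty\frac{r_i(\omega)\,d\omega}{s^2+\omega^2},
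$$

$$
p_i(s)^2=s\,e^{P_s[\ln E_i]},\qquad q_i(s)^2=s^{-1}e^{P_s[\ln r_i]},\qquad U_i(s)=1+\frac1\pi\int_s^\infty q_i(t)^2\,\frac{dt}{t}.
$$

The function $T_i$ is non-increasing. It acts as the effective delay of link $i$ on the time scale $1/s$.

**Lemma 2.** *For every admissible controller, all $s,\delta>0$ and all $j\le i$,*

$$
|H_{ij}(s)|\le p_i(s)\,q_j(s)\,e^{-s\,(T_{j+1}(s)+\dots+T_i(s))},\tag{5}
$$

$$
\int_0^\infty p_i(s)^2\,\frac{ds}{s}\le\pi\sum_{j\le i}\|H_{ij}\|^2,\tag{6}
$$

$$
U_i(s)\le(1+\delta)^2\,T_i(\delta s),\qquad q_i(s)\le T_i(s)\le1+\frac1{2s}.\tag{7}
$$

This is the trade-off. By (6), $p^2$ measures the variance spent on one time scale. By (7), the damping $q^2$ used on that scale raises the effective delay on all slower scales.

Informally, in a uniform symmetric platoon, Lemma 1(4) and (5) force $pq/T^2\gtrsim\frac12$ over a range of $\ln s$ of length $\ell$. Meanwhile, (7) limits $\int q^2T^{-4}\,ds/s$ to about $\pi/3$. The Cauchy–Schwarz inequality then produces the constant in (1). Appendix A makes this reasoning rigorous without any uniformity.

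**Theorem 1.** *Every admissible controller satisfies*

$$
\frac1{n-1}\sum_{i=1}^{n-1}\sigma_i^2\ \ge\ \Big(\frac3{2\pi^2}-o(1)\Big)g^2\tau^3\ln^2n ,
$$

*where the $o(1)$ depends only on $n$.*

**Theorem 2.** *For all large $n$ there is a stable, proper, real rational function $K_n$ with the following property. The controller $F_i=B_{i+1}=K_n$, $1\le i<n$, is admissible, its noise-free gap errors decay exponentially, and*

$$
\max_i\sigma_i^2\ \le\ \Big(\frac3{2\pi^2}+o(1)\Big)g^2\tau^3\ln^2n .
$$

Together the two theorems give (1). For $\tau=1$, the function $K_n$ is a rational approximation of

$$
K(s)=\frac{s^2e^{s}z(s)}{(1-z(s))^2},\qquad z(s)=\frac{e^{-s\Theta(s)}}{(1+\eta s)^2},\qquad \Theta(s)=\Big(1-\frac1\Lambda\ln\frac{s+1}{s+\nu}\Big)^{-1/3},\tag{8}
$$

where $\nu=1/(n\ell)$, $\Lambda=\ln(1/\nu)+\sqrt\ell$ and $\eta=\ell^{-1/6}$. In this design the cube of the wave speed $1/\Theta$ is approximately linear in the logarithm of frequency.

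## VI. Risk of Collision and Detachment

Fix $\varepsilon\in(0,\frac12)$, $c\ge1$, $a>1$ and $h>0$. The risk measures of [1] are

$$
\mathcal R^{C,i}_\varepsilon=\inf\Big\{\delta>0:\ \mathbb P\Big(\bar y_i<\frac d{\delta+c}\Big)<\varepsilon\Big\},\qquad
\mathcal R^{D,i}_\varepsilon=\inf\Big\{\delta>0:\ \mathbb P\Big(\bar y_i>ad-\frac1{\delta+h}\Big)<\varepsilon\Big\}.
$$

An infinite value means that the collision or detachment itself has probability at least $\varepsilon$. Let $\kappa_\varepsilon=\operatorname{erf}^{-1}(1-2\varepsilon)$, and define

$$
d_n=\frac{\sqrt3}{\pi}\,\kappa_\varepsilon\,|g|\,\tau^{3/2}\ln n .
$$

**Theorem 3.** *Let $d=\gamma d_n$ with $\gamma>0$ fixed.*

1. *If $\gamma<1$ and $n$ is large, every admissible controller leaves some pair with $\mathcal R^{C,i}_\varepsilon=\infty$. If $\gamma>1$, the infimum over admissible controllers satisfies*
$$
\lim_{n\to\infty}\ \inf\ \max_i\mathcal R^{C,i}_\varepsilon=\max\Big\{0,\ \frac{\gamma}{\gamma-1}-c\Big\}.
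$$
2. *If $(a-1)\gamma<1$ and $n$ is large, every admissible controller leaves some pair with $\mathcal R^{D,i}_\varepsilon=\infty$. If $(a-1)\gamma>1$ and $n$ is large, the controller of Theorem 2 gives $\mathcal R^{D,i}_\varepsilon=0$ for all $i$.*

Thus, within this class, the largest platoon in which every pair has finite collision risk grows exponentially with the spacing.

## VII. Examples of Nearest-Neighbor Controllers

### A. The Static Consensus Law

**Proposition 1.** *Let $F_i=B_{i+1}=k_i(s+\beta)$, with any positive $k_i$ and $\beta$ for which the noise-free platoon converges. Then*

$$
\sigma_i^2\ge\frac8{\pi^2}\,g^2\tau^3\,\frac{i(n-i)}n .
$$

For this law, finite collision risk for every pair requires $n-1<\pi^2d^2/(4\kappa_\varepsilon^2g^2\tau^3)$, whatever the weights. The platoon size is then at most quadratic in the spacing.

### B. One Lead Filter per Gap

The design (8) uses the exact delay, and we give no bound on the order of $K_n$. A much simpler controller has the optimal growth rate.

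**Theorem 4.** *Let $n\ge6$, $m=\lceil\log_2n\rceil+2$, $k=1/(64\tau)$, $\beta=1/(4\tau)$, and*

$$
F_i=B_{i+1}=k(s+\beta)\,\frac{s+\rho_i}{s+2\rho_i},\qquad\rho_i=\beta\,2^{-1-(i\bmod m)} .
$$

*Suppose that both vehicles adjacent to gap $i$ react to it with the same constant delay $\tau_i\in[0,\tau]$, in place of $\tau$. Then, for any such delays, the noise-free gap errors decay exponentially and*

$$
\max_i\sigma_i^2\le C\,g^2\tau^3\ln^2n .
$$

Each filter has one state and changes the gain of the static law by a factor between $\frac12$ and $1$. Different gaps damp different octaves of frequency.

## VIII. Discussion

The linear growth of variance on the path graph comes from the static control law. For LTI controllers with two range sensors, what noise and delay force is the growth in (1).

The result has limits. It is asymptotic, the error terms in the proofs decay slowly, and the constant in Theorem 4 is not optimized. Both constructions use knowledge of $n$ and exact sensors. Theorem 1 does not cover nonlinear or time-varying controllers. Nor does it cover sensing beyond the adjacent vehicles, for which Lemma 1(3) can fail.

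Theorem 3 concerns individual pairs. By Theorem 2 and the union bound, a spacing of $(\frac{\sqrt3}\pi+o(1))|g|\tau^{3/2}\ln n\,\sqrt{\ln(n/\varepsilon)}$ keeps the steady-state probability of a collision anywhere in the platoon below $\varepsilon$. We have not proved a matching lower bound for this joint event.

## Appendix A: Averaging Over a Heterogeneous Platoon

Let $\Omega=\{1,\dots,n-1\}\times[\ell^3/n,1]$, and let $\mu$ be the product of counting measure and $ds/s$. Then $\mu(\Omega)=(1-o(1))n\ell$. Put

$$
I_k(s)=\sum_{j\le k\le i}|H_{ij}(s)|,\qquad V^-=\sum_{j\le i}\|H_{ij}\|^2,
$$

where both sums run over $i$ and $j$. The following estimate uses only Lemma 2.

**Lemma 3.** *For every admissible controller there is a set $\mathcal A\subset\Omega$ with $\mu(\Omega\setminus\mathcal A)=o(n\ell)$ and*

$$
\int_{\mathcal A}s^2I_k(s)\,d\mu\le(1+o(1))\,\pi\sqrt{nV^-/3}.
$$

*Proof.* Set $b=\lfloor\ell^{1/16}\rfloor$, $\delta=1/b$ and $M=b^9$. Let $m_1$ be the largest integer with $b^{m_1+3}\le n/\ell^3$. Let $n_0$ be the largest multiple of $b^{m_1+3}$ not exceeding $n-1$. For $0\le x\le m_1+3$, let $\mathcal D_x$ be the partition of $\{1,\dots,n_0\}$ into consecutive intervals of length $b^x$. For an interval $Q$, write $T_Q$ and $U_Q$ for the averages of $T_i$ and $U_i$ over $Q$. Write $\|p\|_Q^2=\sum_{i\in Q}p_i^2$, and similarly for $q$.

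For $10\le m\le m_1$, *band* $m$ is the set $S_m=(b^{-m-1},b^{-m}]$. Its *blocks* are the members of $\mathcal D_{m+3}$, and its *cells* are the members of $\mathcal D_{m-10}$. For a block $Q$ put

$$
t_Q=T_Q(b^{-m-2}),\qquad\theta_Q=(1-\delta)\min\{t_Q,M\}.
$$

Call $Q$ *regular* if $T_{Q'}(b^{-m})\ge\theta_Q$ for each of its $b^{13}$ cells $Q'$. Let $\mathcal A$ consist of the pairs $(k,s)$ such that $s$ lies in some band $m$, and $k$ lies in a regular block of that band at distance at least $b^{m+2}$ from both its ends.

*Step 1: $\mathcal A$ has almost full measure.* We use an energy-increment argument. The function $\psi(t)=\max\{\ln(M/t),0\}$ is convex and non-increasing. For $10\le m\le m_1+13$, let $\Psi_m$ be the mean of $\psi(T_{Q'}(b^{-m}))$ over $Q'\in\mathcal D_{m-10}$. Then $0\le\Psi_m\le\ln M$. For a block $Q$ of band $m$, let

$$
\Delta_Q=\operatorname*{mean}_{Q'\subset Q}\psi\big(T_{Q'}(b^{-m})\big)-\psi(t_Q).
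$$

The numbers $x_{Q'}=T_{Q'}(b^{-m})/t_Q$ have mean at most $1$, so $\Delta_Q\ge0$.

Suppose $Q$ is irregular. If $t_Q\ge M$, then $\psi(t_Q)=0$ and some cell has $\psi\ge\delta$. If $t_Q<M$, then

$$
\Delta_Q\ge\operatorname{mean}(-\ln x_{Q'})\ge\operatorname{mean}(x_{Q'}-1-\ln x_{Q'}).
$$

Here all terms are non-negative, and one is at least $\delta^2/2$ because some $x_{Q'}<1-\delta$. In both cases $\Delta_Q\ge b^{-15}/2$.

Since $\psi(t_Q)\ge\psi(T_Q(b^{-m-13}))$, the mean of $\Delta_Q$ over the blocks of band $m$ is at most $\Psi_m-\Psi_{m+13}$. Summing over $m$, the fractions of irregular blocks add up to at most $26\,b^{15}\ln M$. Irregular blocks therefore occupy measure at most $26\,n\,b^{15}\ln M\ln b=o(n\ell)$.

The ends of the blocks remove a fraction $O(1/b)$. At most $n/\ell^3$ indices exceed $n_0$. The bands cover $[\ell^3/n,1]$ except for logarithmic length $O(\ln\ell)$. Hence $\mu(\Omega\setminus\mathcal A)=o(n\ell)$.

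*Step 2: a fixed $s\in S_m$.* Write $T(j,i]=T_{j+1}(s)+\dots+T_i(s)$. By (7), $sq_j\le sT_j\le\frac32$. Since $x\le3(1-e^{-x/2})$ on $[0,\frac32]$, telescoping gives

$$
\sum_{j\le k}s\,q_j\,e^{-sT(j,k]/2}\le3\quad\text{for every }k.\tag{9}
$$

Let $j\le i$ lie in a regular block $Q$. Whole cells cover all but at most $2b^{m-10}$ points of $(j,i]$. Also $T_{Q'}(s)\ge T_{Q'}(b^{-m})$ and $s\theta_Qb^{m-10}\le\delta$. Therefore

$$
sT(j,i]\ge s\theta_Q(i-j)-2\delta,\qquad s\theta_Q\le\delta.\tag{10}
$$

Insert (5) into $\sum_{k:(k,s)\in\mathcal A}s^2I_k(s)$, and let $Q$ denote the block of $k$. There are three kinds of terms.

(a) *The index $i$ or $j$ lies outside $Q$.* Then $sT(j,i]\ge s(i-j)\ge b$, so

$$
e^{-sT(j,i]}\le e^{-b/2}\,e^{-sT(j,k]/2}\,e^{-s(i-k)/2}.
$$

Sum over $j$ by (9), and then over $k$. These terms total at most $Ce^{-b/2}\sum_ip_i$.

(b) *Both lie in $Q$, and $t_Q\ge M$.* Sum over $j$ by (9), apply (10) to $(k,i]$, and sum over $k$. Over all such blocks, these terms total at most $CM^{-1}\sum_ip_i$.

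(c) *Both lie in $Q$, and $t_Q<M$.* A pair $j\le i$ occurs for at most $i-j+1$ values of $k$. By (10) and Young's convolution inequality, the block contributes at most

$$
e^{2\delta}\sum_{y\ge0}s^2(y+1)e^{-s\theta_Qy}\,\|p\|_Q\|q\|_Q
=\frac{e^{2\delta}s^2\,\|p\|_Q\|q\|_Q}{(1-e^{-s\theta_Q})^2}
\le(1+C\delta)\frac{\|p\|_Q\|q\|_Q}{t_Q^2}.
$$

Since $\delta s>b^{-m-2}$, (7) gives $U_Q(s)\le(1+\delta)^2t_Q$.

Let $Z(s)=\sum_QU_Q(s)^{-4}\|q\|_Q^2$, summed over all blocks of band $m$. The three cases and the Cauchy–Schwarz inequality give

$$
\sum_{k:(k,s)\in\mathcal A}s^2I_k(s)\le\Big(\sum_ip_i^2\Big)^{1/2}\Big[(1+C\delta)\sqrt{Z(s)}+\frac{C\sqrt n}M\Big].\tag{11}
$$

*Step 3: the total damping is bounded.* The definition of $U_i$ gives

$$
s\frac{d}{ds}\Big(|Q|\,U_Q^{-3}\Big)=\frac3\pi\,U_Q^{-4}\|q\|_Q^2 .
$$

Put $W_m=\sum_{Q\in\mathcal D_{m+3}}|Q|\,U_Q(b^{-m})^{-3}$ for $m\le m_1$, and $W_{m_1+1}=0$. Merging blocks cannot increase such a sum, because $x^{-3}$ is convex. Hence $\int_{S_m}Z\,ds/s\le\frac\pi3(W_m-W_{m+1})$. Since $W_{10}\le n$, the integral of $Z$ over all bands is at most $\pi n/3$.

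Integrating (11), and using Cauchy–Schwarz and (6), we obtain

$$
\int_{\mathcal A}s^2I_k\,d\mu\le\sqrt{\pi V^-}\,\Big[(1+C\delta)\sqrt{\pi n/3}+\frac{C\sqrt{n\ell}}M\Big].
$$

Finally, $\delta\to0$ and $\sqrt\ell/M\to0$. ∎

## Appendix B: Proofs

### Proof of Lemma 1

On a half-plane far enough to the right, $N/s^2$ is bounded and $\|e^{-s}N/s^2\|\le\frac12$. There

$$
G=s^{-2}\sum_{m\ge0}\big(-e^{-s}N/s^2\big)^m .
$$

The rows of $G$ sum to $s^{-2}$, and $s^2H_{ii}\to-1$ as $s\to+\infty$. This proves part 1.

Since $N$ is tridiagonal, $(N^m)_{ij}=0$ for $m<|i-j|$. Thus $s^2e^{|i-j|s}G_{ij}$ is bounded on the half-plane, and the impulse response of $G_{ij}$ vanishes for $t<|i-j|$. This proves part 2. It also proves part 4, because

$$
\Phi_k=\sum_{j>k}(G_{nj}-G_{1j})=s^{-2}-\sum_{j\le k}G_{nj}-\sum_{j>k}G_{1j}.
$$

For part 3, fix $j\le m$ and consider rows $m+1,\dots,n$ of column $j$ in $(s^2I+e^{-s}N)G=I$. These equations are homogeneous and involve only $G_{mj},\dots,G_{nj}$. The trailing principal submatrix is invertible on the half-plane. Hence $G_{ij}=c_i(s)G_{mj}$ for $i\ge m$, with $c_i$ independent of $j$, and so $H_{ij}=(c_{i+1}-c_i)G_{mj}$.

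All $2\times2$ minors of the block therefore vanish on the half-plane. By analytic continuation they vanish for $\operatorname{Re}s>0$, and hence almost everywhere on the imaginary axis. ∎

### Proof of Lemma 2

The functions $\ln E_i$ and $\ln r_i$ are Poisson integrable, because $E_i$ is integrable, $E_i\ge|H_{ii}|^2$ and $H_{ii}\not\equiv0$.

Fix $i$, and put $\Sigma_m=\sum_{j\le m}|H_{ij}(\mathrm i\omega)|^2$ for $m\le i$. By Lemma 1(3), for almost every $\omega$ the first $m$ entries of row $i$ are a multiple of those of row $m$. Hence $|H_{im}|^2=r_m\Sigma_m$ and $\Sigma_{m-1}=(1-r_m)\Sigma_m$. Since $\Sigma_i=E_i$,

$$
|H_{ij}(\mathrm i\omega)|^2=E_i\,r_j\prod_{m=j+1}^i(1-r_m)\le E_i\,r_j\,e^{-(r_{j+1}+\dots+r_i)} .
$$

Applying (2) to $e^{(i-j)s}H_{ij}$ gives (5). The case $H_{ij}\equiv0$ is trivial.

By (3) and Jensen's inequality, $p_i^2=\exp P_s[\ln(\omega E_i)]\le P_s[\omega E_i]$. Integration gives (6). Likewise $q_i^2\le P_s[r_i]/s=2(T_i-1)\le T_i^2$, and $r_i\le1$ gives $T_i\le1+1/(2s)$.

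For the remaining inequality, (3) and Jensen's inequality give

$$
q_i(t)^2\le(1+\delta)\,P_t\big[r_i/|\mathrm i\omega+\delta t|\big].
$$

Therefore

$$
U_i(s)-1\le\frac{2(1+\delta)}{\pi^2}\int_0^\infty r_i(\omega)J(\omega)\,d\omega,\qquad J(\omega)=\int_s^\infty\frac{dt}{(t^2+\omega^2)\sqrt{\omega^2+\delta^2t^2}} .
$$

We have $\omega^2J\le\pi/2$ and $\delta^2s^2J\le\delta/2$. Adding these bounds gives $J\le\frac\pi2(1+\delta)/(\omega^2+\delta^2s^2)$. Thus $U_i(s)-1\le(1+\delta)^2(T_i(\delta s)-1)$. ∎

### Proof of Theorem 1

Let $V=\sum_i\sigma_i^2$. We may assume $V\le n\ell^2$, since otherwise the claim holds. Then $\|\Phi_k\|\le n\sqrt V\le n^{3/2}\ell$.

Take $(k,s)\in\Omega$ with $n/\ell\le k\le n-n/\ell$, so that $s\min\{k,n-k\}\ge\ell^2$. Apply Lemma 1(4), and bound the tail of the Laplace integral by Cauchy–Schwarz. This gives

$$
|s^2\Phi_k(s)-1|\le\big(1+\ell^2+n^{3/2}\ell\big)e^{-\ell^2}=o(1).
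$$

By Lemma 1(1), $\Phi_k=-\sum_{j\le k\le i}H_{ij}+\sum_{i<k<j}H_{ij}$. Hence

$$
1-o(1)\le s^2I_k(s)+s^2I_k'(s),\qquad I_k'=\sum_{i\le k<j}|H_{ij}|.\tag{12}
$$

Reversing the order of the vehicles preserves admissibility and replaces $H_{ij}$ by $-H_{n-i,\,n+1-j}$. So Lemma 3 also applies to $I'_k$, with some set $\mathcal A'$ and with $V^+=V-V^-$ in place of $V^-$.

Integrate (12) over the part of $\mathcal A\cap\mathcal A'$ where $n/\ell\le k\le n-n/\ell$. This set has measure $(1-o(1))n\ell$, so

$$
(1-o(1))\,n\ell\le\pi\sqrt{n/3}\,\big(\sqrt{V^-}+\sqrt{V^+}\big)\le\pi\sqrt{2nV/3}.
$$

Thus $V\ge(\frac3{2\pi^2}-o(1))\,n\ell^2$. ∎

### Proof of Theorem 2

We first analyze the controller (8), using principal branches.

*Step 1: stability.* Let $y=1-\Lambda^{-1}\ln\frac{s+1}{s+\nu}$. For $\operatorname{Re}s\ge0$ we have $\sqrt\ell/\Lambda\le\operatorname{Re}y\le1$ and $|\operatorname{Im}y|\le\pi/(2\Lambda)$. Hence

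$$
1-o(1)\le|\Theta|\le2\ell^{1/6}.
$$

At $s=\mathrm i\omega$ with $\omega>0$, we have $\operatorname{Im}y=\chi/\Lambda$, where $\chi=\arctan(\omega/\nu)-\arctan\omega>0$. The inequality $\sin(x/3)\ge\frac13\sin x$ gives $-\operatorname{Im}\Theta\ge\chi|\Theta|^4/(3\Lambda)$.

Write $z=e^{-\phi}$ with $\phi=s\Theta+2\ln(1+\eta s)$, and put $\alpha=\operatorname{Re}\phi(\mathrm i\omega)$. Then

$$
\alpha\ge\frac{\omega\chi|\Theta|^4}{3\Lambda}+\ln(1+\eta^2\omega^2),\qquad|\phi(\mathrm i\omega)|\le\omega(|\Theta|+2\eta).\tag{13}
$$

The function $s(\Theta-1)$ is bounded and holomorphic in the right half-plane. Its real part is non-negative on the axis, and hence throughout. So $|e^sz|\le|1+\eta s|^{-2}$. In particular, $z\to0$ at infinity, and $|z|<1$ on the closed half-plane except at $s=0$, where $1-z$ has a simple zero. It follows that $K$ is holomorphic and is continuous on the closed half-plane, including at infinity.

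The nonzero eigenvalues of the path Laplacian are $\lambda=2-2\cos\theta$, where $\theta=\pi k/n$ and $1\le k<n$. The corresponding modal transfer functions are

$$
G_\theta=\frac1{s^2+\lambda e^{-s}K}=\frac{\big((1-z)/s\big)^2}{(1-ze^{\mathrm i\theta})(1-ze^{-\mathrm i\theta})}.
$$

The denominator on the right is bounded away from zero. Thus $G_\theta$ is bounded and lies in $\mathcal H^2$, and the controller is admissible.

*Step 2: the spectrum of a gap.* On the infinite lattice the Green's function is $s^{-2}\frac{1-z}{1+z}z^{|i-j|}$. Reflection at both ends gives, for $j\le i$,

$$
G_{ij}=\frac{1-z}{s^2(1+z)}\cdot\frac{(z^{i-j}+z^{i+j-1})(1+z^{2(n-i)+1})}{1-z^{2n}} .
$$

Taking differences and using symmetry, we find $\sigma_i^2=\frac1\pi\int_0^\infty\mathcal E\,d\omega$, where

$$
\mathcal E=A^2\,\frac{|1-z^{2(n-i)}|^2\,Y_i+|1-z^{2i}|^2\,Y_{n-i}}{|1-z^{2n}|^2},\qquad A=\frac{|1-z|^2}{\omega^2|1+z|},
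$$

$$
Y_i=\sum_{j=1}^i|z^{i-j}+z^{i+j-1}|^2\le(1+e^{-i\alpha})^2\min\{i,D\},\qquad D=\frac1{1-e^{-2\alpha}} .
$$

By symmetry we may assume $i\le n/2$. Put $\omega_0=1/(8n\ell^{1/6})$.

For $\omega\le1/\ell$ we have $|\phi|=o(1)$. Hence $A^2\le(\frac14+o(1))|\Theta|^4$ and $D=(1+o(1))/(2\alpha)$. For $\omega_0\le\omega\le1/\ell$ we also have $\chi=\frac\pi2-o(1)$, so (13) yields

$$
A^2D\le\Big(\frac3{4\pi}+o(1)\Big)\frac\ell\omega .\tag{14}
$$

*Step 3: integration.* We treat four ranges.

(a) $\omega\le\omega_0$. Here $2n|\phi|\le1$, so $|1-z^{2i}|$ and $|1-z^{2(n-i)}|$ are at most $C|1-z^{2n}|$. Thus $\mathcal E\le C\ell^{2/3}n$, and the integral is $O(\sqrt\ell)$.

(b) $\omega_0\le\omega\le\ell^3/n$. Here $|\Theta|=(1+o(1))\ell^{1/6}$, so $\alpha\ge\omega\ell^{-1/3}/C$. Since $|1-z^{2n}|\ge\min\{1,n\alpha\}/C$,

$$
\mathcal E\le C\ell^{2/3}\Big(\frac1\alpha+\frac1{n\alpha^2}\Big)\le C\Big(\frac\ell\omega+\frac{\ell^{4/3}}{n\omega^2}\Big).
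$$

The integral is $O(\ell^{3/2})$.

(c) $\ell^3/n\le\omega\le1/\ell$. Here $n\alpha\ge\ell^2/C$, so $|z|^{n-i}=o(1)$ and $\mathcal E\le CA^2D$. There are three subcases.

- If $\omega\ge\ell^3/i$, then $|z|^i=o(1)$, and $\mathcal E\le(2+o(1))A^2D$.
- If $\omega\le1/(i\ell)$, then $|1-z^{2i}|=o(1)$ and $A^2Y_i\le C\ell^{-1/3}/\omega$. Hence $\mathcal E=o(\ell/\omega)$.
- The remaining frequencies have logarithmic length at most $4\ln\ell$.

By (14), the integral over this range is at most $(\frac3{2\pi}+o(1))\ell^2$.

(d) $\omega\ge1/\ell$. Here $|\Theta|=1+o(1)$, and (13) gives $|z|^{2n}=o(1)$. So $\mathcal E\le CA^2D$. For $\omega\le\frac14$ we have $A\le C$, $\chi\ge1$ and $D\le C\ell/\omega$, which contributes $O(\ell\ln\ell)$. For $\omega\ge\frac14$ we have $1-|z|\ge\eta^2/C$. Then $\mathcal E\le C\eta^{-6}\omega^{-4}$, which contributes $O(\ell)$.

Altogether, $\sigma_i^2\le(\frac3{2\pi^2}+o(1))\ell^2$.

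*Step 4: rational approximation.* The function $K(\frac{1-w}{1+w})$ is holomorphic on the unit disc, is continuous on its closure, and has real Taylor coefficients. Its Fejér means give stable, proper, real rational functions $\tilde K$ that converge uniformly to $K$. For fixed $n$, the modal transfer functions

$$
\frac{G_\theta}{1+\lambda e^{-s}(\tilde K-K)G_\theta}
$$

are eventually bounded and converge to $G_\theta$ in $\mathcal H^2$. Choose $K_n=\tilde K$ so close to $K$ that they are bounded and no variance changes by more than $1$. The gap dynamics then form a retarded delay system with no characteristic root in $\operatorname{Re}s\ge0$, so they are exponentially stable. ∎

### Proof of Theorem 3

Put $w_i=\sqrt2\,\kappa_\varepsilon\sigma_i$. Since $\bar y_i$ is Gaussian, its lower and upper $\varepsilon$-quantiles are $d\mp w_i$. As in [1], this gives

$$
\mathcal R^{C,i}_\varepsilon=\max\Big\{0,\frac d{d-w_i}-c\Big\},\qquad\mathcal R^{D,i}_\varepsilon=\max\Big\{0,\frac1{(a-1)d-w_i}-h\Big\}
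$$

when the respective denominator is positive, and $\infty$ otherwise. Both risks are non-decreasing in $w_i$. By Theorem 1, $\max_iw_i\ge(1-o(1))d_n$ for every admissible controller. For the controller of Theorem 2, $\max_iw_i\le(1+o(1))d_n$. Since $d_n\to\infty$, both statements follow. ∎

### Proof of Proposition 1

By [1, Theorem 1], convergence requires $\beta<1$ and $\lambda<\pi/2$ for every eigenvalue $\lambda$ of the weighted Laplacian $L$. For $\lambda>0$, the function $\Delta(s)=s^2+\lambda(s+\beta)e^{-s}$ has no zero in $\operatorname{Re}s\ge0$. Write

$$
\langle\varphi\rangle=\frac1{2\pi}\int_{\mathbb R}\frac{\varphi(\omega)}{|\Delta(\mathrm i\omega)|^2}\,d\omega .
$$

The functions $e^{-s}/\Delta$, $1/\Delta$ and $s/\Delta-1/(s+1)$ are holomorphic and decay like $|s|^{-2}$ in that half-plane. Their integrals along the axis therefore vanish. Taking real parts gives

$$
\langle\omega^2\cos\omega\rangle=\lambda\beta\langle1\rangle,\qquad
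\lambda\langle\omega\sin\omega\rangle=\langle\omega^2\rangle-\lambda\beta\langle\cos\omega\rangle,\qquad
\lambda\langle\omega^2\cos\omega\rangle-\lambda\beta\langle\omega\sin\omega\rangle=\tfrac12 .
$$

The first two identities give $\langle\omega\sin\omega\rangle\ge0$. The first and third then give $\|1/\Delta\|^2=\langle1\rangle\ge1/(2\beta\lambda^2)\ge1/(2\lambda^2)$.

Let $\mathbf e_i$ be the standard basis vectors and $L^+$ the pseudoinverse of $L$. Diagonalizing $L$, we obtain

$$
\sigma_i^2\ge\tfrac12\|L^+(\mathbf e_{i+1}-\mathbf e_i)\|^2=\frac{i(n-i)}{2nk_i^2}.
$$

The equality holds because $L^+(\mathbf e_{i+1}-\mathbf e_i)$ is a centered step of height $1/k_i$. Finally, $2k_i\le\lambda_{\max}(L)<\pi/2$. ∎

### Proof of Theorem 4

Let $\nabla$ be the $(n-1)\times n$ difference matrix. The spectrum of $\nabla\nabla^T$ lies in $[4/n^2,4]$. Put $J_j=e^{\tau_js}/F_j$ and $J=\operatorname{diag}(J_j)$. Then

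$$
H=J\,(s^2J+\nabla\nabla^T)^{-1}\nabla .
$$

*Step 1: stability.* We show that $s^2J+\nabla\nabla^T$ is invertible for $\operatorname{Re}s\ge0$.

If $|s|\ge\beta=\frac14$, then $|s^2J_j|\ge32|s|\ge8$. So the inverse exists and has norm at most $1/(16|s|)$. If $s\in[0,\beta]$, the matrix is positive definite.

Now let $|s|\le\beta$ and $\omega=\operatorname{Im}s>0$, and put $\chi_j=\arg(s+\rho_j)-\arg(s+2\rho_j)$. Then

$$
\arg(s^2J_j)=2\arg s+\tau_j\omega-\arg(s+\beta)-\chi_j .
$$

Since $2\omega\le\arg(s+\beta)<\arg s$ and $0\le\chi_j<\arg s$, this angle lies in $(0,\pi)$. The matrix then has positive definite imaginary part, so it is invertible. Conjugation covers $\omega<0$.

The gap dynamics are of retarded type and have no characteristic root in $\operatorname{Re}s\ge0$. They are therefore exponentially stable.

*Step 2: an energy identity.* Fix $i$, and let $f=(s^2J+\nabla\nabla^T)^{-1}\mathbf e_i$ and $X=\|\nabla^Tf\|^2$. The matrix is symmetric, so $\sum_j|H_{ij}|^2=|J_i|^2X$. On the imaginary axis $|J_j|\le512$. It thus suffices to prove $\int_0^\infty X(\mathrm i\omega)\,d\omega\le Cm^2$. We use

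$$
X+\sum_js^2J_j|f_j|^2=\overline{f_i},\qquad|f_i|^2\le2\|f\|\sqrt X,\qquad|f_i|^2\le nX.\tag{15}
$$

The two inequalities follow by telescoping from $f_0=0$.

By Step 1, the range $\omega\ge\beta$ contributes $O(1)$. For $\omega\le\beta2^{-m}\le1/(16n)$ we have $\omega^2|J_j|\le2/n^2$. Then (15) gives $X\le2|f_i|$, and so $X\le4n$. This range also contributes $O(1)$.

*Step 3: the range $\beta2^{-m}\le\omega\le\beta$.* Here $1\le|J_j|\le512$ and $\omega+\chi_j\le-\arg J_j\le\pi/2$. Put $W=-\operatorname{Im}f_i$. The imaginary and real parts of (15) give

$$
\omega^2\sum_j(\omega+\chi_j)|f_j|^2\le CW,\qquad X\le C\omega^2\|f\|^2+|f_i|.\tag{16}
$$

Call $j$ *tuned* if $1\le\omega/\rho_j\le2$. In that case $\chi_j\ge\arctan\frac13$. Any $m$ consecutive indices include a tuned one. Comparing each $f_j$ with its value at a nearest tuned index gives

$$
\|f\|^2\le4m\sum_{j\text{ tuned}}|f_j|^2+4m^2X .
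$$

Hence $\omega^2\|f\|^2\le CmW+4m^2\omega^2X$. If $m\omega$ is below a sufficiently small absolute constant, the last term can be absorbed using (16). Otherwise, (16) gives directly $\omega^2\|f\|^2\le CW/\omega\le CmW$. In both cases

$$
X+\omega^2\|f\|^2\le C\,(mW+|f_i|).
$$

Since $W\le|f_i|$, (15) now gives $|f_i|^2\le Cm|f_i|/\omega$. Thus $X\le CmW+Cm/\omega$ on this range. The term $Cm/\omega$ integrates to $O(m^2)$.

*Step 4: the integral of $W$.* By (15) and Step 1, $W\ge0$ on all of $(0,\beta]$. Apply Cauchy's theorem to $f_i$ on the quarter disc of radius $\beta$. The arc contributes $O(1)$, so

$$
\int_0^\beta W\,d\omega=\int_0^\beta f_i(s)\,ds+O(1).
$$

For real $s\in(0,\beta]$ we have $J_j\ge1$. So (15) gives $f_i\ge X+s^2\|f\|^2\ge sf_i^2$ and $f_i\ge f_i^2/n$. Thus $f_i(s)\le\min\{1/s,n\}$, and $\int_0^\beta W\,d\omega\le C\ln n$. This proves $\int_0^\infty X\,d\omega\le Cm^2$. ∎
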